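# A Short Proof of the Exceedance Formula for Smooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the probability that a smooth Gaussian field exceeds a high level when its variance has a single interior maximum. Turmon and Fine, studying generalization in neural networks, used the Poisson clumping heuristic to express this probability as a normal tail times a ratio of determinants. Rigorous derivations are known. They cover the parameter space by small cells, count critical points, or compute the volume of a tube.

We obtain the formula from one application of dominated convergence. The field is split into its value at the variance maximum and an independent residual. With the residual held fixed, the problem concerns a single normal variable, and the Cauchy–Schwarz inequality in the plane supplies both the sharp upper limit and an integrable bound. The proof is the same in every dimension.

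## 1 Introduction

### 1.1 Background

Let $\eta(x;w)$ be a network with weights $w\in\mathcal W\subseteq\mathbb R^d$. The gap between its training error on $n$ samples and its true error, multiplied by $\sqrt n$, is modeled in [17] by the zero-mean Gaussian field $Z$ with covariance

$$R(w,v)=\operatorname{Cov}\big((y-\eta(x;w))^2,\ (y-\eta(x;v))^2\big).$$

In this model, the sample size needed for accuracy $\epsilon$ is governed by the chance that $Z$ exceeds $b=\epsilon\sqrt n$ somewhere in $\mathcal W$.

Write $\sigma^2(w)=R(w,w)$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Suppose $\sigma$ has a unique maximum $\bar\sigma$ at an interior point $\bar w$, and put

$$\Lambda=-\nabla_w\nabla_wR(\bar w,w)\big|_{w=\bar w},\qquad \Gamma=\nabla_w\nabla_vR(w,v)\big|_{w=v=\bar w}.$$

The main result of Turmon and Fine [17, Theorem 1] is the estimate

$$P\Big(\sup_{w\in\mathcal W}Z(w)\ge b\Big)\sim A\,\bar\Phi(b/\bar\sigma),\qquad A=\left(\frac{\det\Lambda}{\det(\Lambda-\Gamma)}\right)^{1/2}.\tag{1}$$

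We prove (1) for the true probability, with $\sim$ meaning that the ratio tends to one as $b\to\infty$. Like the original theorem, ours concerns the Gaussian field and not the accuracy of the Gaussian model.

### 1.2 Problem Setup

We allow any zero-mean Gaussian field with the following two properties.

**(A1)** $Z$ has two mean-square derivatives. That is, $w\mapsto Z(w)\in L^2$ is twice differentiable on an open set containing $\mathcal W$.

**(A2)** The continuous version of $Z$ is almost surely bounded on $\mathcal W$. The point $\bar w$ is interior, and $\sup\{\sigma(w):w\in\mathcal W,\ |w-\bar w|\ge\delta\}<\bar\sigma=\sigma(\bar w)$ for every $\delta>0$.

Condition (A1) is the standing assumption of [17, Section 5]. By differentiation in $L^2$, it holds for twice continuously differentiable activations whenever the loss and its first two derivatives have square-integrable bounds locally uniformly in $w$. Bounded data suffice.

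For compact $\mathcal W$, condition (A2) says only that the maximum is unique and interior. For other $\mathcal W$, boundedness is necessary for (1), and Section 3 shows that the separation cannot be dropped.

In [17] the sample paths are also taken to be twice differentiable. We need only that they be continuous, and differentiable at $\bar w$. This already follows from (A1). Let $G$ be the mean-square gradient at $\bar w$, and set

$$D(t)=Z(\bar w+t)-Z(\bar w)-t^TG,\qquad V(t)=D(t)/|t|,\qquad V(0)=0.$$

In $L^2$ we have $D(t)=O(|t|^2)$ and $\nabla D(t)=O(|t|)$. Thus $V$ is continuous in $L^2$, and $\nabla V=\nabla D/|t|-tD/|t|^3$ is bounded near zero and continuous elsewhere. So $V$ is locally Lipschitz in $L^2$. By Kolmogorov's criterion, a Gaussian field with this property has a continuous version [7, Theorem 3.23]. Then $Z(\bar w)+t^TG+|t|V(t)$ is the required version of $Z(\bar w+t)$.

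## 2 Known Results

Turmon and Fine reach (1) by approximating the mean volume of an excursion, inserting it into Aldous's clumping heuristic [2], and applying Laplace's method. The first two steps are not rigorous.

Rigorous results of this type go back to Piterbarg and Prisyazhnyuk [14]; see [13, Theorem 8.2] and [8] for fields. The simplest proof we know is the recent account of Dębicki, Hashorva and Rolski [5, Section 2.2], written for $d=1$. In the smooth case it has five steps.

1. Discard points far from $\bar w$ by the Borell–TIS inequality.
2. Rescale a window of width $S/b$ and prove weak convergence of the conditioned process, with tightness from Dudley's entropy bound.
3. Cover the intermediate region by cells of width of order $1/b$, bound each using a uniform exponential moment, and sum.
4. Let $b\to\infty$ and then $S\to\infty$.
5. Evaluate the resulting Piterbarg constant.

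That method also handles rough processes, which we do not treat. For smooth fields there are geometric alternatives, using the Kac–Rice formula under nondegeneracy conditions [3, 4], or tube volumes when the field has a finite expansion [9, Corollary 2.10]. Talagrand [15] and Dobrić, Marcus and Weber [6] study when the leading constant is one. Lifshits [10] treats the related problem of a smooth seminorm with one extremal direction.

Several of our ingredients come from earlier work. Regression on the value at one point is classical [12, 13, 15], and averaging a normal tail over the residual is how [5] bounds each cell. Residuals divided by one minus a correlation appear in the error bounds of [16, 3]. Our final averaging step is the familiar argument for Zolotarev's formula for the tail of a Gaussian quadratic form [18].

What we add is the normalization (6) and the resulting bound (7). This one bound is valid on all of $\mathcal W$ and is sharp at $\bar w$. It removes the need for the window, the cells, tightness and weak convergence.

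Apart from the choice of version above, we quote one fact about Gaussian processes. *If $U$ is a separable zero-mean Gaussian process with almost surely bounded paths and all variances at most $\theta>0$, then*

$$E\exp\big(\lambda\sup|U|^2\big)<\infty\qquad\text{for every }\lambda<1/(2\theta).\tag{2}$$

This is the classical integrability theorem [11]. It also follows by integrating the Borell–TIS inequality [1, Theorem 2.1.1], the tool of step 1 above. It gives only the exponential rate of a tail, and says nothing about a power of $b$ or a leading constant.

## 3 Single-Neuron Example

A small family of networks suggests the proof and shows which hypotheses are needed. Take $\eta(x;w)=\psi(x+w)$ with $|w|\le1/2$, let $y=0$, and let $x$ be uniform on $\{0,2,4,6\}$. Given smooth $f,g$ and a large constant $c$, choose a smooth activation $\psi$ for which the four values of $\psi(x+w)^2$ are $c\pm\sqrt2f(w)$ and $c\pm\sqrt2g(w)$. Then $R(w,v)=f(w)f(v)+g(w)g(v)$, so

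$$Z(w)=f(w)\xi_1+g(w)\xi_2$$

with $\xi_1,\xi_2$ independent standard normal variables.

The guiding case is $Z(w)=\xi_1\cos w+\sqrt\gamma\,\xi_2\sin w$ with $0<\gamma<1$. Here $Z(w)^2\le\xi_1^2+\gamma\xi_2^2$, with equality at some $w$ once $\xi_1$ is large relative to $\xi_2$. For fixed $\xi_2$, the level that $\xi_1$ must reach therefore drops from $b$ to $(b^2-\gamma\xi_2^2)^{1/2}$. This multiplies the tail by about $e^{\gamma\xi_2^2/2}$, whose mean is $(1-\gamma)^{-1/2}=A$. We shall see that the general field behaves in the same way.

Three other choices expose conditions left implicit in [17]. Each has a unique variance maximum at zero.

- For $Z(w)=(1-w^4)(\xi_1\cos w+\xi_2\sin w)$ we have $\Lambda=\Gamma=1$. Uniqueness of the maximum thus does not make $\Lambda-\Gamma$ positive definite. One must assume that the denominator in (1) is nonzero.
- For $Z(w)=(1-w^2)\xi_1$ we have $\Gamma=0$ and $A=1$. The assertion $A>1$ requires $\Gamma\ne0$.
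- For $Z(w)=\xi_1\cos^2\pi w+\xi_2\sin^2\pi w$ on the open interval $|w|<1/2$, we have $A=1$. But $\sup Z=\max(\xi_1,\xi_2)$ has tail asymptotic to $2\bar\Phi(b)$. On a noncompact set, uniqueness cannot replace the separation in (A2).

## 4 Applying the Cauchy–Schwarz Inequality

Translate the weights so that $\bar w=0$, and divide $Z$ and $b$ by $\bar\sigma$ so that $\bar\sigma=1$. Neither operation changes $A$. Put $X=Z(0)$ and $r(w)=R(0,w)$. In $L^2$,

$$Z(w)=X+w^TG+\tfrac12w^THw+o(|w|^2),$$

where $\Gamma=E[GG^T]$ and $\Lambda=-E[XH]$. Since the variance has an interior maximum, its gradient $2E[XG]$ vanishes. Taking the expectations of $Z(w)^2$ and $XZ(w)$ gives

$$\sigma^2(w)=1-w^T(\Lambda-\Gamma)w+o(|w|^2),\qquad r(w)=1-\tfrac12w^T\Lambda w+o(|w|^2).\tag{3}$$

So the Hessian of $\sigma^2$ at zero is $-2(\Lambda-\Gamma)$, and $\Lambda-\Gamma$ is positive semidefinite.

Assume from now on that $\Lambda-\Gamma$ is nonsingular. Then it is positive definite, and hence so is $\Lambda$. A linear change of weights multiplies both determinants in $A$ by the same factor, so we may take $\Lambda=I$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$ with $0\le\gamma_i<1$. The coordinates of $G$ are now independent $N(0,\gamma_i)$ variables, and

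$$A=\prod_{i=1}^d(1-\gamma_i)^{-1/2}=E\,e^{|G|^2/2}.\tag{4}$$

The residual field $Y(w)=Z(w)-r(w)X$ is uncorrelated with $X$, hence independent of it. Almost surely it is bounded and satisfies

$$Y(w)=w^TG+o(|w|).\tag{5}$$

In particular, $Y$ determines $G$. For $w\ne0$ we have $|r(w)|\le\sigma(w)<1$, so we may define

$$U(w)=\frac{Y(w)}{\sqrt{1-r(w)^2}},\qquad M=\sup_{w\in\mathcal W\setminus\{0\}}|U(w)|.\tag{6}$$

Now $Z=rX+\sqrt{1-r^2}\,U$, and the Cauchy–Schwarz inequality gives

$$Z(w)^2\le X^2+U(w)^2.\tag{7}$$

We shall apply this to

$$q_b=\frac{P(\sup_{\mathcal W}Z\ge b\mid Y)}{\bar\Phi(b)},$$

whose mean is the ratio we want. By independence, $q_b$ is computed by fixing the path $Y$ and treating $X$ as a standard normal variable. We therefore need to compare normal tails.

**Lemma 1 (Ratio of normal tails)** *For $a,b\ge0$,*

$$\frac{\bar\Phi(a)}{\bar\Phi(b)}=\kappa(a,b)\,\frac{1+b}{1+a}\,e^{(b^2-a^2)/2},$$

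*where $\kappa\le4/3$, and $\kappa\to1$ as $a,b\to\infty$.*

*Proof.* The derivative of $-\varphi(x)/(1+x)$ is $\varphi(x)[1-x/(1+x)^2]$. The bracket lies in $[3/4,1]$ and tends to one. Integrating from $x$ to $\infty$ shows that the same is true of $\varphi(x)/((1+x)\bar\Phi(x))$. ∎

**Lemma 2 (Integrable bound)** *For all $b\ge0$ we have $q_b\le\frac83(1+M)e^{M^2/2}$, and this bound has finite mean.*

*Proof.* By (7), $\sup|Z|\ge b$ forces $|X|\ge a$, where $a=\sqrt{\max(b^2-M^2,0)}$. So $q_b\le2\bar\Phi(a)/\bar\Phi(b)$. Since $b^2-a^2\le M^2$ and $b\le a+M$, Lemma 1 gives the bound.

For integrability, note that $\operatorname{Var}U=(\sigma^2-r^2)/(1-r^2)$. As $w\to0$, (3) and (5) give $1-r(w)^2\sim|w|^2$ and

$$U(w)=\frac{w^TG}{|w|}+o(1),\qquad \operatorname{Var}U(w)=\frac{w^T\Gamma w}{|w|^2}+o(1).\tag{8}$$

Outside any neighborhood of zero, (A2) keeps $\sigma^2$ away from one, and both $r^2$ and $\operatorname{Var}U$ are at most $\sigma^2$. Hence $U$ is almost surely bounded, and all its variances are at most some $\theta\in(0,1)$. Its paths are continuous, so it is separable. Apply (2) with $1/2<\lambda<1/(2\theta)$. ∎

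## 5 Exceedance Probability for Smooth Processes

We next find the limit of $q_b$ for a fixed path $Y$. The lower bound uses a single weight vector, and the upper bound is (7) again.

**Lemma 3 (Conditional limit)** *Almost surely, $q_b\to e^{|G|^2/2}$ as $b\to\infty$.*

*Proof.* Fix a bounded path $Y$ satisfying (5), so that $G$ and $M$ are finite constants.

For large $b$ the point $w_b=G/b$ lies in $\mathcal W$ and $r(w_b)>0$. By (3) and (5), $Z(w_b)\ge b$ exactly when $X$ is at least

$$a_b=\frac{b-Y(w_b)}{r(w_b)}=\frac{b-|G|^2/b+o(b^{-1})}{1-|G|^2/(2b^2)+o(b^{-2})}=b-\frac{|G|^2}{2b}+o(b^{-1}).$$

Since $b^2-a_b^2\to|G|^2$, Lemma 1 gives $q_b\ge\bar\Phi(a_b)/\bar\Phi(b)\to e^{|G|^2/2}$.

Now let $m>|G|$. By (3) and (8), there is a $\delta>0$ such that $r(w)>0$ and $|U(w)|\le m$ for $0<|w|<\delta$. By (A2), there is a $\rho\in(0,1)$ with $|r(w)|\le\rho$ for $|w|\ge\delta$. Take $b>\max(m,M)$.

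If the supremum of $Z$ over $|w|<\delta$ is at least $b$, then $X>0$, because otherwise $Z\le m$ there. Inequality (7) then gives $X\ge\sqrt{b^2-m^2}$. For $|w|\ge\delta$ we have $Z(w)\le\rho|X|+M$. Therefore

$$q_b\le\frac{\bar\Phi(\sqrt{b^2-m^2})}{\bar\Phi(b)}+\frac{2\bar\Phi((b-M)/\rho)}{\bar\Phi(b)}.$$

By Lemma 1 the first term tends to $e^{m^2/2}$ and the second to zero. Let $m\downarrow|G|$. ∎

Averaging over $Y$ and restoring the original units, we obtain the result.

**Theorem 1** *Assume (A1) and (A2). Then $\Lambda-\Gamma=-\frac12\nabla\nabla\sigma^2(\bar w)$, and this matrix is positive semidefinite. If it is nonsingular, then it is positive definite and, as $b\to\infty$,*

$$P\Big(\sup_{w\in\mathcal W}Z(w)\ge b\Big)\sim A\,\bar\Phi(b/\bar\sigma)\sim A\,\frac{\bar\sigma}{b\sqrt{2\pi}}\,e^{-b^2/(2\bar\sigma^2)},\qquad A=\left(\frac{\det\Lambda}{\det(\Lambda-\Gamma)}\right)^{1/2}.$$

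*Moreover $A\ge1$, with strict inequality exactly when $\Gamma\ne0$.*

*Proof.* The matrix statements were shown after (3). By Lemmas 2 and 3 and dominated convergence, $Eq_b\to Ee^{|G|^2/2}$, which equals $A$ by (4). The second form follows from $\bar\Phi(z)\sim\varphi(z)/z$. The last assertion is read from the product in (4). ∎

*Remark 1.* Generalization concerns $\sup|Z|$, whose tail is asymptotic to $2A\bar\Phi(b/\bar\sigma)$. The upper bound follows from symmetry. For the lower bound, apply the first half of Lemma 3 to $Z$ and to $-Z$. For large $b$ the two events found there require opposite signs of $X$, so their conditional probabilities add, and Fatou's lemma finishes the argument.

*Remark 2.* If $\Lambda$ is nonsingular but $\Lambda-\Gamma$ is singular, we can still normalize $\Lambda=I$, and some $\gamma_i$ equals one. The first half of Lemma 3 is unchanged, so Fatou's lemma gives $Eq_b\to\infty$, in agreement with $A=\infty$. If $\Lambda$ is singular, both determinants vanish. Thus $A$ is the limiting ratio in every case where it is defined.

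## 6 The Clumping Integral

Read literally, Theorem 1 of [17] evaluates the heuristic approximation

$$J(b)=(2\pi)^{-d/2}\int_{\mathcal W}\left|\det\frac{\Lambda(w)}{\sigma^2(w)}\right|^{1/2}\left(\frac b{\sigma(w)}\right)^d\bar\Phi\left(\frac b{\sigma(w)}\right)dw.$$

Here $\Lambda(w)=-\nabla_v\nabla_vR(w,v)|_{v=w}$, and the integrand is taken as zero where $\sigma=0$. Our proof does not use $J$. To cover this reading as well, we record the Laplace calculation of [17] with its justification.

**Corollary 1** *Assume (A1), (A2) and $\det(\Lambda-\Gamma)\neq0$. If $|\det\Lambda(w)|^{1/2}$ is integrable on $\mathcal W$ and continuous at $\bar w$, then $J(b)\sim A\bar\Phi(b/\bar\sigma)$. The clumping estimate is therefore asymptotically exact.*

*Proof.* The normalizations of Section 4 leave $J$ unchanged. Put $h=\sigma^{-2}-1$. By (3) and (A2), $h(w)\ge c\min(|w|^2,1)$ for some $c>0$. For $b\ge1$, Lemma 1 gives

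$$\sigma^{-2d}\,\frac{\bar\Phi(b/\sigma)}{\bar\Phi(b)}\le\tfrac43(1+h)^de^{-b^2h/2}\le C_d\,e^{-b^2h/4}.$$

So the complement of a small ball about zero contributes $o(1)$ to $J(b)/\bar\Phi(b)$. Inside the ball substitute $w=t/b$. The integrand is then bounded by a multiple of $e^{-c|t|^2/4}$, and (3), Lemma 1 and dominated convergence give

$$\frac{J(b)}{\bar\Phi(b)}\to(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-t^T(I-\Gamma)t/2}\,dt=A.\qquad∎$$

## 7 Summary and Conclusions

We have proved the Turmon–Fine formula for the true exceedance probability under their assumption of two mean-square derivatives. The conditions we made explicit cannot be omitted, even for a single neuron.

The proof also explains the constant. In normalized units, moving from the variance maximum to the weight $G/b$ lowers the level that $X$ must reach from $b$ to about $(b^2-|G|^2)^{1/2}$. Inequality (7) shows that, in the limit, no nearby weight does better, and distant weights are negligible. The lower level multiplies the normal tail by $e^{|G|^2/2}$, and $A$ is the mean of that factor.
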